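# Separating many populations with wide data: Dimension and the spectral threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the exact classification of $n$ individuals from $k$ populations, using $K\gg n$ independent binary features of average quality $\gamma$. For equal populations, the known efficient algorithms need a data size $nK$ of order $k(k+\ln n)/\gamma^2$ when $k\le\sqrt n$. We show that the second $k$ can be replaced by the dimension $r$ of the affine hull of the population means, and we find the constants. For sufficiently wide data and $\ln k=o(r+\ln n)$, a recursive spectral algorithm succeeds once
$$nK\ge(1+\varepsilon)\,\frac{k}{\gamma^2}\,\max\Big\{\frac{r+1}{4},\ \ln n\Big\},$$
whatever the position of the means. It is not given $\gamma$ or $r$, and it also handles unequal populations. In the worst case the second term is necessary for every algorithm, and the first is necessary for low-degree polynomials.

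## 1. Introduction

A genetic study records many markers for comparatively few people, and each marker says little about ancestry. Blum, Coja-Oghlan, Frieze and Zhou (2009) asked how large the data matrix must be before an efficient algorithm can assign every person to the right population. We study this question when the number of populations may grow with the sample.

**Statistical Model:** The individuals $1,\dots,n$ are divided into unknown populations $V_1,\dots,V_k$ of sizes $N_1,\dots,N_k$, where $k\ge2$. Population $t$ has a mean $p_t\in[0,1]^K$. We observe an $n\times K$ matrix $X$ of independent bits whose row $X_u$ has mean $p_t$ for $u\in V_t$. Write $|\cdot|$ for the Euclidean norm, and put
$$\Delta_{st}=|p_s-p_t|,\qquad \Delta=\min_{s\ne t}\Delta_{st},\qquad \gamma=\frac{\Delta^2}{K},\qquad h=\min_{s\ne t}\frac{N_sN_t}{N_s+N_t}.$$
Let $r\le k-1$ be the dimension of the affine hull of the means. Fix a constant $\sigma\in(0,1/2]$ such that $K^{-1}\sum_j\big(p_t^j(1-p_t^j)\big)^2\le\sigma^4$ for all $t$. The choice $\sigma=1/2$ is always valid. We write whp for "with probability tending to one".

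For constant $k$ and populations of linear size, Blum et al. classify everyone when $K>n\log n$ and $n\ge C_k\sigma^2/(\gamma\omega)$. Here $\omega$ is the smallest population fraction, and their $\sigma^2$ is the largest variance of a bit. The best general guarantee known to us for growing $k\le\sqrt n$ specializes as follows.

**Theorem 1.1** (Giraud and Verzelen (2019)). *Suppose that all populations have size $N$ and that the frequencies are bounded away from $0$ and $1$. A de-biased semidefinite relaxation of $k$-means recovers the populations whp if $\min\{K\gamma,\,NK\gamma^2\}\ge C(k+\ln n)$ for a large constant $C$.*

**A Recursive Spectral Approach:** One projection may fail to separate two given populations. However, the directions it misses carry little variance, and there are at most $r$ of them. Hence only a small group of populations can remain unseparated, and within that group there is less noise. Repeating this step gives our main result.

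**Theorem 1.2.** *For every $\varepsilon\in(0,1]$ and $\sigma$ there are a constant $C_*\ge1$ and a randomized polynomial time algorithm* SPLIT *with the following property. Its input is $X$ and a number $\omega$ with $\ln^4n\le\omega n\le N_{\min}$. Suppose that $K/n\to\infty$ and*
$$h^2K\gamma^2\ge(1+\varepsilon)\,\sigma^4n_*,\qquad\text{where } n_*=\min\{n,\,(r+1)N_{\max}\},\tag{1.1}$$
$$hK\gamma^2\ge(1+\varepsilon)\,(8\sigma^4+2h\gamma)\,\big(\ln n+C_*\ln(1/\omega)\big).\tag{1.2}$$
*Then whp* SPLIT *outputs the partition $\{V_1,\dots,V_k\}$.*

For fixed $\sigma$, the hypotheses of Theorems 1.2 and 1.3 of Blum et al., with their constants taken large enough, imply (1.1) and (1.2).

**Corollary 1.3.** *Let all populations have size $(1+o(1))N$, where $N=n/k\ge2\ln^4n$, and let $K/n\to\infty$. Exact classification is possible in polynomial time in each of these cases.*

1. *$K\gamma\ge C\ln n$ and $NK\gamma^2\ge C(r+\ln n)$, for a large absolute constant $C$.*
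2. *$K/(N\ln n)\to\infty$, $\ln k=o(r+\ln n)$, and $NK\gamma^2\ge(1+\varepsilon)\max\{(r+1)/4,\ \ln n\}$.*

*Proof.* Apply Theorem 1.2 with $\sigma=1/2$, $\omega=1/(2k)$ and $h=(1+o(1))N/2$. In case 2 use $\varepsilon/2$. There $K\gamma\ge\sqrt{K\ln n/N}\gg\ln n$, so the term $2h\gamma$ in (1.2) is negligible. □

To state the converse, define the *random model* with parameters $(k,N,K,\gamma)$. Each of $kN$ individuals receives an independent uniform label $\psi(u)\in[k]$. The frequencies are $p_t^j=(1+\theta\xi_{tj})/2$, where the $\xi_{tj}$ are independent random signs and $\theta^2=2\gamma$. In the range below, whp the sizes are $(1+o(1))N$ and the divergence is $(1+o(1))\gamma$.

**Theorem 1.4.** *Fix $\varepsilon\in(0,1)$. In the random model let $N\to\infty$ and $K\ge N^{1+\varepsilon}$.*

1. *If $k=2$ and $NK\gamma^2\le(1-\varepsilon)\ln N$, then every algorithm fails whp to recover the partition.*
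2. *Let $2\le k\le N^{1-\varepsilon}$ and $NK\gamma^2\le(1-\varepsilon)k/4$, and put $y=\mathbf 1[\psi(1)=\psi(2)]$. There is $c=c(\varepsilon)>0$ such that every polynomial $f$ of degree at most $N^c$ satisfies $\mathbf E(f(X)-y)^2\ge(1-o(1))\operatorname{Var}y$.*

These examples extend to $k$ populations in dimension at most $r$, for $3\le r<k$. Take the random model with $k_0=2$ or $k_0=r-1$ populations. Add populations with constant frequencies $1/2+i\sqrt\gamma$ for $1\le i\le k-k_0$, which is possible if $k^2\gamma\le1/4$. The dimension is then at most $k_0+1$, and the new rows are independent of the old ones. In particular, for $k=n^{o(1)}$ and $K\ge n^{1+\varepsilon}$, both constants in Corollary 1.3(2) are matched.

**Summary and Future Direction:** Compared with Theorem 1.1, the required data size drops by a factor of order $(k+\ln n)/(r+\ln n)$, which can be a power of $n$. With no assumption on the dimension, the unspecified constant is replaced by the exact spectral threshold. In the range just mentioned, the worst-case statistical limit is reached efficiently for all $3\le r\le4\ln n$.

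Theorem 1.4(2) is evidence of computational hardness, not a proof of it. We do not treat $K=O(n)$, and we gain nothing from variances that tend to zero. The exact constant for $k=n^{\Omega(1)}$ and $r=O(\ln n)$ remains open.

**Outline of the paper:** Section 2 analyzes one projection. Section 3 describes SPLIT and proves Theorem 1.2. Section 4 proves Theorem 1.4. A random matrix estimate is deferred to Appendix A.

### 1.1. Related work

For two populations, Zhou (2023) allowed the full tradeoff between $n$ and $K$ that the simulations of Blum et al. suggested. For isotropic Gaussian mixtures, Ndaoud (2022) found the sharp exact recovery threshold for two components. X. Chen and Yang (2021) attained it efficiently for $k=O(\ln n/\ln\ln n)$, and J. Chen and Yang (2026) for $k\le c\ln n$ with $c$ small. The last paper and Theorem 1.1 are the closest earlier results. Both allow any $K$, and the condition of J. Chen and Yang is stated pair by pair. Our condition (1.2) is the counterpart of their threshold.

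Lesieur et al. (2016) predicted that efficient clustering stops at the transition of Baik, Ben Arous and Péché (2005), which corresponds to (1.1) with $n_*=n$. Even, Giraud and Verzelen (2024, 2025) and Even (2026) proved low-degree lower bounds for Gaussian mixtures with random means. The last paper has the exact constant and shows nontrivial correlation just above it. Theorem 1.4 adapts such lower bounds, and Ndaoud's, to bits. Our main contribution is the upper bound.

Several tools are borrowed. Projecting, splitting and recursing goes back to Vempala and Wang (2004) and Achlioptas and McSherry (2005). Our diagonal correction and our seminorms are variants of devices of Bunea et al. (2016) and Royer (2017). Eigenvector overlaps for low-rank perturbations are computed by Benaych-Georges and Nadakuditi (2011); see Huang (2018) for growing rank. We need a version that is uniform in the perturbation and fails with exponentially small probability, so we prove one.

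## 2. A spectral projection and what it preserves

Write $X=\Theta+Z$ with $\Theta=\mathbf EX$. A subscript $U$ selects the rows in $U$, and $\|\cdot\|$ is the operator norm. Constants may depend on $\varepsilon$ and $\sigma$, but not on $C_*$. Put
$$\eta=\varepsilon/100,\qquad \lambda_0=1+\eta,\qquad \rho=(1+\eta)\sigma^2,$$
$$\Lambda=\ln(1/\omega)+\sqrt{\ln n},\qquad \ell=\lceil2\log_2\ln n\rceil,\qquad q=\lceil2(\ell+2)/\eta\rceil.$$

We split the individuals independently at random. Each goes to any given one of the *probe sets* $P_1,\dots,P_\ell$ and *anchor sets* $A_1,\dots,A_\ell$ with probability $\ln^2n/(\omega n)$. Otherwise it goes to a uniformly chosen one of the *folds* $F_1,\dots,F_q$. By Chernoff's bound, whp:

- every probe set and anchor set meets every population and has at most $e^\Lambda$ members;
- every *cell* $V_t\cap F_f$ has $(1+o(1))N_t/q\ge\ln^3n$ members.

Fix such a split, and let $F_T=\bigcup_{f\in T}F_f$. Also draw an $n\times K$ matrix $E$ of independent random signs.

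**Procedure Project$(U,T)$:** Given $U\subseteq F_T$, let $m=|U|$ and $R=\rho^2mK$.

1. The *partners* of $u\in F_T$ are the three $u'\in F_T\setminus\{u\}$ with the smallest values of $\max_{w\in F_T\setminus\{u,u'\}}|\langle X_u-X_{u'},X_w\rangle|$.
2. Set $\widehat G_{uw}=\langle X_u,X_w\rangle$ for $u\neq w$, and $\widehat G_{uu}=\langle X_u,X_{u'}\rangle$ for a partner $u'$. Let $\widehat G_U$ be the $U\times U$ block.
3. For $u\ne w$, choose partners $u',w'$ such that $u,u',w,w'$ are distinct, and set
$$\hat s_{uw}=K^{-1}\sum_jX_{uj}(1-X_{u'j})X_{wj}(1-X_{w'j}).$$
For $u\in U$ let $\hat d_u=\rho^2-m^{-1}\sum_{w\in U\setminus\{u\}}\hat s_{uw}$. Let $\widehat D$ be diagonal, with entries $\hat d_u^{1/2}\big(m^{-1}\sum_w\hat d_w\big)^{-1/4}$.
4. Form $M=R^{-1/2}\big(\widehat G_U+\widehat D(E_UE_U^T-KI)\widehat D\big)$. Return the orthogonal projection $Q$ onto the span of the vectors $X_U^Tx$, where $x$ runs over the eigenvectors of $M$ with eigenvalue above $1+(\lambda_0+\lambda_0^{-1})/2$.

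If a step is undefined, return $Q=0$. The artificial noise in Step 4 brings all rows to the same noise level.

The set $U$ will depend on the data, so we treat a family of sets at once. Call $U$ *admissible* if $m\ge\ln^3n$ and $U$ differs from a union of cells in at most $m/\ln^2n$ elements. There are $e^{O(m/\ln n)}$ admissible sets of size $m$, and each meets $o(m)$ populations.

Let $B=\Theta_U\Theta_U^T/\sqrt R$ and $m_t=|U\cap V_t|$. For two populations that meet $U$, define
$$h_{st}=\frac{m_sm_t}{m_s+m_t},\qquad c_{st}=\sqrt{h_{st}}\Big(\frac{\mathbf 1_{U\cap V_s}}{m_s}-\frac{\mathbf 1_{U\cap V_t}}{m_t}\Big).$$
Then $|c_{st}|=1$ and $c_{st}^TBc_{st}=h_{st}\Delta_{st}^2/\sqrt R$. We call the pair *visible in $U$* if
$$c_{st}^T(B-\lambda_0I)_+\,c_{st}\ge\eta\,c_{st}^TBc_{st}.$$

**Lemma 2.1** (Projection Lemma). *There is a constant $c>0$ such that whp, for all $T$ and all admissible $U\subseteq F_T$, we have $\operatorname{rank}Q\le r+1$, and every visible pair satisfies*
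$$|Q(p_s-p_t)|^2\ge c\,\frac{\Delta_{st}^4}{\Delta_{st}^2+K/h_{st}}.$$

The proof uses the following estimate. Here $\mu_0$ is the semicircle law on $[-2,2]$, and $\Pi_L$ is the orthogonal projection onto $L$.

**Theorem 2.2.** *Let $Z$ be an $m\times K$ matrix of independent, centered, uniformly bounded entries with variances $v_{uj}$, where $m\to\infty$ and $K/m\to\infty$. Suppose that $\sum_{w\ne u}\sum_jv_{uj}v_{wj}=(1+o(1))R$ uniformly in $u$, with $R$ of order $mK$. Let $W=(ZZ^T-\mathbf EZZ^T)/\sqrt R$, and let $L$ be a deterministic subspace of dimension $o(m)$. There is a constant $C_0\geq3$ such that, for each fixed $\delta>0$ and continuous $f$, with probability $1-e^{-\Omega(m)}$,*
$$-C_0I\preceq W\preceq(2+\delta)I,\qquad\Big\|\Pi_Lf(W)\Pi_L-\Big(\int f\,d\mu_0\Big)\Pi_L\Big\|\le\delta.$$

### 2.1. Separating signal from noise

Let $\Pi_U$ and $\Pi$ project onto the row spaces of $\Theta_U$ and $\Theta$. Let $L$ be the column space of $\Theta_U$. Put $Y_0=R^{-1/4}\Theta_U$ and $Y=R^{-1/4}X_U\Pi_U$, so that $B=Y_0Y_0^T$.

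**Lemma 2.3.** *Whp the following hold uniformly over $T$ and admissible $U\subseteq F_T$.*

1. *$\|Z\|^2=O(K)$, $\|Z_U\Pi\|^2=O(m+r)$ and $\|Y-Y_0\|=o(1)$.*
2. *$\|\widehat G_U-X_U\Pi X_U^T\|=O(\sqrt{mK}+r)$.*
3. *The matrix $W=M-YY^T$ has spectrum in $[-C_0-1,\,2+o(1)]$. For each continuous $f$, we have $\Pi_Lf(W)\Pi_L=(\int f\,d\mu_0)\Pi_L+o(1)$ in operator norm.*

*Proof.* Let $\zeta=\sqrt{3K\ln n}$. By Hoeffding's inequality, whp all inner products $\langle X_u,X_w\rangle$ are within $\zeta$ of their means. So are the sums in Step 3, for all quadruples of distinct individuals.

The quantity minimized in Step 1 is then at most $2\zeta$ within a population, and hence for every partner. Thus $|\langle\Theta_u-\Theta_{u'},p_t\rangle|\le4\zeta$ for all $t$. It follows that
$$\widehat G_{uu}=|\Theta_u|^2+O(\zeta),\qquad |\Theta_u-\Theta_{u'}|^2\le8\zeta=o(K).$$
By the second bound and Cauchy–Schwarz, $\hat s_{uw}=s_{uw}+o(1)$, where $s_{uw}=K^{-1}\sum_jv_{uj}v_{wj}\le\sigma^4$ and $v_{uj}=\operatorname{Var}X_{uj}$. By the first bound, for $\Pi'\in\{\Pi,\Pi_U\}$,
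$$\widehat G_U=X_U\Pi'X_U^T+(Z_UZ_U^T-\mathbf EZ_UZ_U^T)-Z_U\Pi'Z_U^T+O(\zeta)\tag{2.1}$$
in operator norm. Note that $\zeta=o(\sqrt R)$.

Define $d_u$ and $D$ as in Step 3, with $s_{uw}$ in place of $\hat s_{uw}$. Since $2\eta\sigma^4\le d_u\le\rho^2$, the matrix $D$ is bounded and $\widehat D=D+o(1)$. For the padded matrix $[Z_U,\,DE_U]$, the row sums in Theorem 2.2 equal
$$K\sum_{w\ne u}(s_{uw}+D_{uu}^2D_{ww}^2)=mK\big(\rho^2-d_u+d_u+O(1/m)\big)=(1+o(1))R.$$
So that theorem applies to the padded matrix. Applied to $E_U$, it also gives $\|E_UE_U^T-KI\|=O(\sqrt R)$.

Hoeffding's inequality on nets of the unit spheres gives $\|Z\|^2=O(K)$ whp. It also gives $\|Z_U\Pi'\|^2=O(m+\operatorname{rank}\Pi')$ with probability $1-e^{-m}$. Recall that $\operatorname{rank}\Pi_U=\dim L=o(m)$ and $m=o(\sqrt R)$.

The failure probabilities $e^{-\Omega(m)}$ can be summed over all admissible sets. We then let $\delta\to0$ slowly, using a countable dense set of functions $f$. Parts 1 and 2 follow. By (2.1), $M-YY^T$ differs by $o(1)$ from the normalized centered Gram matrix of the padded noise, which proves part 3. □

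### 2.2. Proof of Lemma 2.1

Let $\mathcal J$ be the adjacency operator of the path $0,1,2,\dots$. For $b\ge0$, let $\mu_b$ be the spectral measure of $\mathcal J+be_0e_0^T$ at $e_0$. For $b=0$ this is the semicircle law. Put $z_0=C_0+2$. For $z\ge z_0$, the rank one resolvent formula gives
$$\int\frac{d\mu_b(x)}{z+x}=\frac1{g^{-1}+b},\qquad g=\int\frac{d\mu_0(x)}{z+x}\le1.\tag{2.2}$$
For $b>1$, the eigenvector $(b^{-i})_{i\ge0}$ shows that $\mu_b$ has an atom of mass $1-b^{-2}$ at $b+b^{-1}$.

**Claim 2.4.** *Let $\chi$ be a fixed continuous function that vanishes for large arguments, and let $\bar\chi(b)=\int\chi\,d\mu_b$. On the event of Lemma 2.3,*
$$\Pi_L\,\chi(M)\,Y=\bar\chi(B)\,Y_0+o(1).$$

*Proof.* We first prove the same formula for $\chi(x)=1/(z+x)$ with $z\ge z_0$. Let $G=(z+M)^{-1}$ and $G_0=(z+W+B)^{-1}$. Since $z+W\succeq I$, each of $G$, $GY$, $G_0Y_0$ and $Y_0^TG_0Y_0$ has norm at most one. Therefore
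$$GY-G_0Y_0=G(Y-Y_0)+G\big[(Y_0-Y)Y_0^T+Y(Y_0-Y)^T\big]G_0Y_0=o(1).$$
The compression $H$ of $(z+W)^{-1}$ to $L$ equals $gI+o(1)$. Since $B$ is supported on $L$, the compression of $G_0$ is $(H^{-1}+B)^{-1}$. Moreover,
$$\big[(H^{-1}+B)^{-1}-(g^{-1}+B)^{-1}\big]Y_0=(H^{-1}+B)^{-1}(g^{-1}-H^{-1})(g^{-1}+B)^{-1}Y_0=o(1).$$
With (2.2), this settles the special case.

By partial fractions and Stone–Weierstrass, the functions $(z_0+x)/(z+x)$, $z\ge z_0$, span a dense subspace of $C([-C_0-1,\infty])$. So for every $\delta>0$, our $\chi$ is a finite combination of the special functions plus a remainder bounded by $\delta/(z_0+x)$. The remainder contributes at most $\delta\|(z_0+M)^{-1}Y\|\le\delta$ on the left. It contributes at most $\delta\sup_b\sqrt b/(1+b)\le\delta$ on the right. □

*Proof of Lemma 2.1.* We have $M=W+YY^T$ with $W\preceq(2+o(1))I$ and $\operatorname{rank}Y\le r+1$. Hence Step 4 keeps at most $r+1$ eigenvectors.

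Choose a continuous $\varphi:\mathbb R\to[0,1]$ that vanishes up to the cutoff of Step 4 and equals one from $\lambda_0+\lambda_0^{-1}$ on. For a visible pair, put
$$e=Y_0^Tc_{st}=R^{-1/4}\sqrt{h_{st}}\,(p_s-p_t),\qquad\lambda=|e|^2,$$
$$c'=\mathbf 1[B>\lambda_0]\,c_{st},\qquad x=\varphi(M)c'.$$
Then $c'\in L$ and $|c'|^2\le\min\{1,\lambda\}$. Also $X_U^Tx$ lies in the range of $Q$. Apply Claim 2.4 with $\chi=1-\varphi$. The atom of $\mu_b$ gives $1-\bar\chi(b)\ge1-\lambda_0^{-2}$ for $b>\lambda_0$, so
$$R^{-1/4}\langle X_U^Tx,e\rangle=x^TYe=c'^T(I-\bar\chi(B))Bc_{st}+o(\lambda)\ge\big((1-\lambda_0^{-2})\eta-o(1)\big)\lambda.$$
On the other hand,
$$|Y^Tx|^2\le x^T(z_0+M)x\le c'^T(z_0+M)c'=O(\lambda).$$
Hence $|X_U^Tx|^2\le\sqrt R\,|Y^Tx|^2+\|Z\|^2=O(\sqrt R\lambda+K)$, and
$$|Qe|^2\ge\frac{\langle X_U^Tx,e\rangle^2}{|X_U^Tx|^2}\ge c\,\frac{\sqrt R\,\lambda^2}{\sqrt R\,\lambda+K}.$$
Substituting $\sqrt R\lambda=h_{st}\Delta_{st}^2$ completes the proof. □

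## 3. The algorithm SPLIT

### 3.1. Preliminaries

Let $\tau=2\sqrt\Lambda$. Put $\Gamma_{st}=\Delta_{st}^4/(\Delta_{st}^2+K/h)$ and $\Gamma=\min_{s\neq t}\Gamma_{st}$. For large $n$,
$$\Gamma\ge\frac{\sigma^4n_*}{2h}\ge\frac{\sigma^4(r+1)}2,\qquad\Gamma\ge8\sigma^4\max\{\ln n,\ C_*\Lambda\},\qquad\Gamma_{st}\ge\frac{\Delta_{st}^2}{\Delta^2}\,\Gamma.\tag{3.1}$$
The first bound follows from (1.1), $K\ge n_*$ and $h\le N_{\min}$. The second follows from (1.2), and the third from the definition.

### 3.2. Description of the algorithm

**Algorithm 3.1.** SPLIT$(X,\omega)$

1. Draw the split and the matrix $E$. Let every $g_{0,T}$ be the constant function $0$. For $i=1,\dots,\ell$ and each $T\subseteq[q]$ of size $q-2-\ell+i$, define a classifier $g_{i,T}$ on $\mathbb R^K$ as follows.

   (a) The *signature* of $x$ is $\beta(x)=(g_{i-1,T\setminus f}(x))_{f\in T}$. For a signature $\beta$, let
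   $$U_\beta=\bigcup_{f\in T}\{u\in F_f:g_{i-1,T\setminus f}(X_u)=\beta_f\},\qquad Q_\beta=\text{Project}(U_\beta,T).$$

   (b) With the convention $0/0=0$, define the seminorm
   $$\|y\|_\beta=\max_{w,w'\in P_i}\frac{|\langle y,Q_\beta(X_w-X_{w'})\rangle|}{|Q_\beta(X_w-X_{w'})|}.$$

   (c) Join two anchors $a,a'\in A_i$ of the same signature $\beta$ if $\|X_a-X_{a'}\|_\beta\le4\tau$.

   (d) Among the anchors in $A_i$ of signature $\beta(x)$, take one nearest to $x$ in $\|\cdot\|_{\beta(x)}$. Let $g_{i,T}(x)\subseteq A_i$ be its connected component. If there is no such anchor, let $g_{i,T}(x)=\bot$.

2. For each $f\in[q]$, give every $u\in F_{f'}$ with $f'\ne f$ the *provisional label* $g_{\ell,[q]\setminus\{f,f'\}}(X_u)$. Compute $\widehat G$ with $T=[q]\setminus f$. For each label other than $\bot$, let $S$ be the set of individuals carrying it, and let $a=\mathbf 1_S/|S|$. Give each $v\in F_f$ the final label that minimizes the score
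$$a^T\widehat Ga-2\langle X_v,X^Ta\rangle.$$

3. Run Steps 1 and 2 again, coupling the two splits so that every individual lies in a fold at least once. Merge final classes that intersect, and output the result.

There are at most $\ell2^q=(\ln n)^{O(1)}$ classifiers. Each is evaluated only at the $n$ rows, so the running time is polynomial.

**Lemma 3.2.** *Whp the following hold for each $f$. The provisional labels other than $\bot$ are the sets $A_\ell\cap V_t$. All but $e^{-2\Lambda}N_{\min}$ of the individuals in the other folds get the label of their own population. If a member of $V_s$ gets the label of $V_t$, then $\Delta_{st}^2\le e^{3\Lambda}\Delta^2$.*

**Lemma 3.3.** *Whp every final label is correct.*

*Proof of Theorem 1.2.* Apply Lemma 3.3 to both runs. Each run labels all but a vanishing fraction of every population, so Step 3 merges exactly the matching classes. □

### 3.3. Proof of Lemma 3.2

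**Typical individuals.** Call $v$ *fresh* for $(i,T)$ if it lies outside $F_T$, $P_1,\dots,P_i$ and $A_1,\dots,A_{i-1}$. Its row is then independent of the seminorms $\|\cdot\|_{\beta(p_s)}$ at $(i,T)$. Call $v\in V_s$ *typical* if $\|Z_v\|_{\beta(p_s)}\le\tau$ at every $(i,T)$ for which it is fresh.

Each seminorm involves at most $e^{2\Lambda}$ unit vectors. By Hoeffding's inequality, $v$ is atypical with probability at most $(\ln n)^{O(1)}e^{2\Lambda-2\tau^2}\le e^{-4\Lambda}$. So whp all anchors are typical, and by Markov's inequality at most $ne^{-3\Lambda}\le e^{-2\Lambda}N_{\min}$ individuals are atypical. In the same way, whp
$$\|Z_v\|_{\beta(p_s)}\le2\sqrt{\ln n}\quad\text{for all $(i,T)$ and all fresh } v\in V_s.\tag{3.2}$$

**Probes.** Fix $(i,T)$ and $s\neq t$, and let $\beta=\beta(p_s)$. Fix probes $w\in P_i\cap V_s$ and $w'\in P_i\cap V_t$. Their rows are independent of $Q=Q_\beta$. Write $D=|Q(p_s-p_t)|$. Hoeffding's inequality and a net argument give, outside probability $O(e^{-2\tau^2})$,
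$$|\langle Z_w-Z_{w'},Q(p_s-p_t)\rangle|\le2\tau D,\qquad|Q(Z_w-Z_{w'})|=O\big(\sqrt{\operatorname{rank}Q}+\tau\big).$$
Since $k\le e^\Lambda$, whp these bounds hold for all choices. They imply
$$\|p_s-p_t\|_\beta\ge\frac{D^2-2\tau D}{D+O(\sqrt{\operatorname{rank}Q}+\tau)}.$$
Take $C_*$ large. Lemma 2.1 and (3.1) then give a constant $c_1>0$, independent of $C_*$, such that
$$\|p_s-p_t\|_\beta\ge c_1\sqrt{\Gamma_{st}}\tag{3.3}$$
whenever $U_\beta$ is admissible, $h_{st}\ge h/2$, and the pair is visible in $U_\beta$. Let $J=\lceil1/\eta\rceil$, and enlarge $C_*$ so that $c_1\sqrt\Gamma>24J\tau$. The rest of the proof is deterministic.

**The induction.** We show the following for all $(i,T)$.

- (I) $g_{i,T}(X_v)=g_{i,T}(p_s)\ne\bot$ for every typical fresh $v\in V_s$.
- (II) At most $(r+1)n^{2^{-i}}$ of the means share a value of $g_{i,T}$.

Both are trivial for $i=0$. Assume them for $i-1$.

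A typical fresh member of $V_s$ has signature $\beta(p_s)$. In particular this holds for the anchors in $A_i\cap V_s$, and these anchors are joined to each other. Let $x$ be $p_s$ or the row of a typical fresh member of $V_s$. Then $x$ is within $2\tau$ of these anchors, so its nearest anchor is within $4\tau$ of them. This proves (I).

For (II), fix a component. Let $\beta$ be its signature, and let $\mathcal S$ be the set of populations whose anchors it contains. By (I) at level $i-1$, the set $U=U_\beta$ agrees, up to atypical individuals, with the union of those cells $V_t\cap F_f$, $f\in T$, for which $g_{i-1,T\setminus f}(p_t)=\beta_f$. Thus $U$ is admissible. Since $|T|/q\ge1-\eta/2$, it contains at least $(1-\eta)N_t$ members of each $t\in\mathcal S$. By (II) at level $i-1$, and since $m\le n$,
$$m=|U|\le(1+o(1))\,n_*\,n^{2^{1-i}}.\tag{3.4}$$

Call two populations of $\mathcal S$ adjacent if some of their anchors are joined. This graph is connected, and adjacent means are within $6\tau$ in $\|\cdot\|_\beta$. Choose a maximal set of vertices at pairwise graph distance greater than $2J$, and assign each vertex to a nearest chosen one. This divides $\mathcal S$ into *pieces*. Two vertices of a piece are at graph distance at most $4J$. If there are several pieces, each has at least $J+1$ vertices. Let $d$ be $|\mathcal S|$ minus the number of pieces. In either case,
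$$|\mathcal S|-1\le(1+\eta)d.\tag{3.5}$$
Two means in one piece are within $24J\tau$ of each other. By (3.3), no pair inside a piece is visible.

Let $P$ project onto the span of the vectors $c_{st}$ with $s,t$ in a common piece. Its rank is $d$. Expressing a variance through pairwise differences gives
$$P=\sum_{\text{pieces }\mathcal C}\ \ \sum_{s<t\text{ in }\mathcal C}\frac{m_s+m_t}{\sum_{t'\in\mathcal C}m_{t'}}\,c_{st}c_{st}^T,$$
and the coefficients sum to $d$.

Put $B_-=B-(B-\lambda_0I)_+$, so that $0\preceq B_-\preceq B$ and $\|B_-\|\le\lambda_0$. The rows of $P\Theta_U$ are combinations of differences of means. Hence $PBP$ has rank at most $\min\{r,d\}$, and so does $PB_-P$. Since none of the pairs is visible,
$$\lambda_0\min\{r,d\}\ \ge\ \operatorname{tr}(PB_-)\ \ge\ (1-\eta)^2\,d\,\frac{h\Delta^2}{\rho\sqrt{mK}}.$$
By (1.1), $h\Delta^2\ge(1+40\eta)\sigma^2\sqrt{n_*K}$. Together with (3.4), this yields
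$$(1+30\eta)\,d\le(1+o(1))\min\{r,d\}\,n^{2^{-i}}.\tag{3.6}$$
Now (3.5) gives $|\mathcal S|\le1+rn^{2^{-i}}$, which proves (II).

At level $\ell$ we have $n^{2^{-\ell}}=1+o(1)$, so (3.6) forces $d=0$ and $|\mathcal S|=1$. The first two assertions of the lemma follow.

**Distant populations.** Suppose that $v\in V_s$ gets the provisional label of $V_t$, and that $\Delta_{st}^2>e^{3\Lambda}\Delta^2$. A component determines its signature. Descending through the levels, we find $T$ such that $v$ is fresh for $(1,T)$ and $g_{1,T}(X_v)=g_{1,T}(p_t)$.

At level one there is a single signature $\beta$, and $U_\beta=F_T$. A component has diameter at most $4\tau e^\Lambda$ in $\|\cdot\|_\beta$. So (3.2) gives $\|p_s-p_t\|_\beta=O(e^\Lambda\sqrt{\ln n})$.

However, $c_{st}^TBc_{st}\ge e^{3\Lambda}\sqrt{n_*/n}\to\infty$, so the pair is visible. Then (3.3) and (3.1) give $\|p_s-p_t\|_\beta=\Omega(e^{3\Lambda/2}\sqrt{\ln n})$, a contradiction. □

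### 3.4. Proof of Lemma 3.3

All estimates below hold whp, uniformly in $f,s,t$. Let $S_t$ be the provisional class of $V_t$. Put $a_t=\mathbf 1_{S_t}/|S_t|$ and $\hat p_t=X^Ta_t$. Let $a_t^*$ be the uniform probability vector on $V_t\cap F_{[q]\setminus f}$, a set of size $(1-o(1))N_t$. By Lemma 3.2, $S_t$ is admissible and
$$|a_t-a_t^*|^2=o(1/h),\qquad|\Theta^Ta_t-p_t|=O(e^{-2\Lambda}e^{3\Lambda/2}\Delta)=o(\Delta).$$
By (1.2) and (3.1), both $\sqrt{K/h}$ and $1+r/h$ are $o(\Delta^2)$. Lemma 2.3 with $U=S_t$ therefore gives
$$|\Pi\hat p_t-p_t|=o(\Delta),\qquad a_t^T\widehat Ga_t=|\Pi\hat p_t|^2+o(\Delta^2).$$
Consequently, for $v\in V_s\cap F_f$ and $t\ne s$, the score of $t$ minus the score of $s$ equals
$$(1+o(1))\Delta_{st}^2+2\langle Z_v,w\rangle,\qquad w=\hat p_s-\hat p_t.\tag{3.7}$$

Put $\mathcal V=\Delta_{st}^2/4+\sigma^4K/h$, $\delta=p_s-p_t$ and $e=Z^T(a_s^*-a_t^*)$. Since $\|Z\|^2=O(K)$, we have $|w-\delta-e|^2=o(\mathcal V)$. The variables $\sqrt h\,e_j$ are independent and uniformly sub-Gaussian. Let $\nu_j=p_s^j(1-p_s^j)$ and $\iota=h^{-1/8}$. By Bernstein's and Hoeffding's inequalities, outside probability $O(n^{-3})$,
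$$\sum_j\nu_je_j^2\le(\sigma^4+o(1))\frac Kh,\qquad\sum_j\nu_j\delta_je_j=o(\mathcal V),\qquad\sum_je_j^2\,\mathbf 1[|e_j|>\iota^2]=o(\mathcal V).\tag{3.8}$$
For the first sum we bounded the mean by Cauchy–Schwarz and the definition of $\sigma$.

By the last estimate, $w=\delta'+e'$ with $|\delta'-\delta|^2=o(\mathcal V)$ and $\max_j|e'_j|\le\iota^2$. Thus $|w_j|>\iota$ implies $|w_j|\le|\delta_j'|/(1-\iota)$.

Apart from $Z_v$, the quantities in (3.7) and (3.8) do not depend on the rows in $F_f$, so we may condition on them. Let $y=\Delta_{st}^2/(2\mathcal V)\le2$. The log-moment generating function at $x$ of a centered bit of variance $\nu$ is at most $x^2/8$, and also at most $\nu x^2e^{|x|}/2$. Use the first bound when $|w_j|>\iota$ and the second otherwise. By (3.8),
$$\ln\mathbf Ee^{-y\langle Z_v,w\rangle}\le(1+o(1))\frac{y^2}2\Big[\sum_j\nu_jw_j^2+\sum_j\Big(\frac14-\nu_j\Big)\delta_j'^2\Big]\le(1+o(1))\frac{y^2\mathcal V}2.$$
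So (3.7) is nonpositive with probability at most $\exp\big(-(1-o(1))\Delta_{st}^4/(8\mathcal V)\big)$. The ratio $\Delta_{st}^4/\mathcal V$ increases with $\Delta_{st}$, so by (1.2) this probability is at most $(\omega/n)^{1+\varepsilon/2}$. There are at most $nk\le n/\omega$ pairs $(v,t)$. □

## 4. Lower bounds

### 4.1. Proof of Theorem 1.4(1)

Random bit flips reduce $\theta$, so we may assume that $NK\gamma^2=(1-\varepsilon)\ln N$. Then $N\theta^2=o(1)$. Code the bits as $x_{uj}=\pm1$, and condition on labels with $N_1,N_2=(1+o(1))N$. For a subset $S$ of one population, the posterior mean of a further bit from that population is
$$m_S^j=\theta\tanh\Big(\operatorname{artanh}(\theta)\sum_{u\in S}x_{uj}\Big).$$
Moving $v\in V_1$ to $V_2$ multiplies the posterior probability of the partition by $e^{L_v}$, where
$$L_v=\sum_j\ln\frac{1+x_{vj}m^j_{V_2}}{1+x_{vj}m^j_{V_1\setminus v}}.$$
The most probable partition is the optimal estimator. It therefore suffices to show that whp some $L_v$ is positive.

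Fix $T\subseteq V_1$ of size $\lfloor N^{1-\varepsilon/2}\rfloor$. For $v\in T$, define $L_v'$ like $L_v$, with $V_1\setminus T$ in place of $V_1\setminus v$. Then $L_v'-L_v$ is a sum of $K$ independent terms of size $O(\theta)$. The mean of each term is an average Kullback–Leibler divergence. Both this mean and the second moment are
$$O\big(\mathbf E(m^j_{V_1\setminus v}-m^j_{V_1\setminus T})^2\big)=O(\theta^4|T|).$$
Since $K\theta^4|T|\le N^{-\varepsilon/3}$, Bernstein's inequality gives $|L_v-L'_v|\le1$ for all $v\in T$ whp.

Now condition on $\xi$ and on the rows outside $T$. The $L_v'$ become independent and identically distributed. Put $b_j=m^j_{V_1\setminus T}-m^j_{V_2}$ and
$$I=K\,\mathbf Eb_1^2=(2+o(1))KN\theta^4=(8+o(1))(1-\varepsilon)\ln N.$$
The $j$th term of $L'_v$ has conditional variance $(1+o(1))b_j^2$. Its conditional mean is $O(\theta|b_j|)$ and has expectation $-(1/2+o(1))\mathbf Eb_j^2$. By Chebyshev's inequality, whp $L_v'$ has conditional mean $-(1/2+o(1))I$ and conditional variance $(1+o(1))I$.

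The terms are uniformly $o(1)$, so the log-moment generating function at a fixed $x$ is $I(x^2-x)/2+o(I)$. The Gärtner–Ellis theorem gives
$$\Pr[L_v'>1]=e^{-(1+o(1))I/8}=N^{-1+\varepsilon+o(1)}.$$
Hence whp some $v\in T$ has $L_v'>1$, and so $L_v>0$. □

### 4.2. Proof of Theorem 1.4(2)

We use the bound of Schramm and Wein (2022, Sections 2.3 and 2.5). Suppose that bits are conditionally independent given their means $\Theta_i\in[\tau_0,\tau_1]$, and that $y$ is a function of the means. Then every polynomial of degree at most $d$ in the bits has mean squared error at least
$$\operatorname{Var}y-\sum_{1\le|\alpha|\le d}\frac{\kappa(y,(\Theta_i)_{i\in\alpha})^2}{(\tau_0(1-\tau_1))^{|\alpha|}},$$
where $\alpha$ runs over sets of coordinates and $\kappa$ is the joint cumulant. This also covers our $y$, since replacing it by $\mathbf E[y\mid\Theta]$ changes neither the cumulants nor its covariance with any function of the bits.

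Let $n=kN$. For large $N$ we have $(\theta/(1-\theta))^4\le k^2/(nK)$. So it suffices to prove
$$\sum_{1\le|\alpha|\le d}\Big(\frac{k^2}{nK}\Big)^{|\alpha|/2}\kappa_\alpha^2=o(1/k),\qquad\kappa_\alpha=\kappa\big(y,(\xi_{\psi(u)j})_{(u,j)\in\alpha}\big).\tag{4.1}$$

View $\alpha$ as a bipartite graph with $a$ rows, $b$ columns and $e$ edges. Following Even, Giraud and Verzelen (2025), we condition on $\psi$. The law of total cumulance (Brillinger, 1969) gives
$$\kappa_\alpha=\sum_\pi\Big(\prod_{S\in\pi}c_{|S|}\Big)\,\kappa\big(y,(I_S)_{S\in\pi}\big).\tag{4.2}$$
Here $\pi$ runs over the partitions of the edges into blocks of even size, each contained in one column. The variable $I_S$ indicates that the rows of $S$ share a label. The number $c_i$ is the $i$th cumulant of a random sign, so $c_2=1$ and $|c_i|\le i^i$.

A cumulant vanishes if its arguments fall into two independent groups. Hence $\kappa_\alpha\ne0$ requires the following.

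- All columns have even degree.
- The graph is connected and contains rows 1 and 2. Indeed, if these rows are not connected to each other, randomly permuting the labels in the component of row 1 shows that $y$ is independent of the $I_S$. Any further component is independent of the rest.
- A row of degree one, other than rows 1 and 2, is not adjacent to a column of degree two.

Put $\nu=e-a-b+1\ge0$, $w=e/2-b\ge0$ and $t=\nu+w+1$. The columns of degree above two have total degree at most $4w$, so there are at most $4w+2$ leaves. Since $\sum_x(\deg x-2)=2\nu-2$, the graph is a subdivision of a multigraph with $O(t)$ edges that retains rows 1 and 2. Thus there are $d^{O(t)}$ isomorphism types for given $\nu,w$. The coefficients in (4.2) also have total absolute value $d^{O(t)}$.

Call a row $u\ne1,2$ *plain* if it and both of its neighbors have degree two. Such a row occurs in two indicators, $I_{uu'}$ and $I_{uu''}$. Averaging over $\psi(u)$ turns each centered indicator into zero, and turns their product into $(I_{u'u''}-1/k)/k$. By the moment–cumulant formula, we may replace the two indicators by $I_{u'u''}$ and multiply by $1/k$.

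Eliminate all plain rows in this way. This leaves $O(t)$ indicators, including $y$, on some number $a'$ of rows. Their cumulant is zero unless they connect these rows. If they do, every product of moments in the moment–cumulant formula is at most $k^{-(a'-1)}$. Therefore
$$|\kappa_\alpha|\le d^{O(t)}k^{-(a-1)}.$$
Each type has at most $n^{a-2}K^b$ labelings. So the sum in (4.1) is at most
$$\frac1n\sum_{\nu,w\ge0}d^{O(\nu+w+1)}\Big(\frac{k^2}n\Big)^\nu\Big(\frac n{k^2K}\Big)^w.$$
Both ratios are at most $N^{-\varepsilon}$. For $d=\lfloor N^c\rfloor$ with $c$ small, the bound is $O(N^{\varepsilon/2}/n)=o(1/k)$. □

## Appendix A: Proof of Theorem 2.2

Rescale so that $|Z_{uj}|\le1$. Let $W^\circ$ be $W$ with its diagonal set to zero. By Hoeffding's inequality, $\|W-W^\circ\|=o(1)$ whp.

### A.1. The norm

We count walks in the manner of Füredi and Komlós (1981) and Vu (2007). Expand $\mathbf E\operatorname{tr}(W^\circ)^p$ over closed walks $u_0j_1u_1\cdots j_pu_p$ with $u_{i-1}\ne u_i$. Only walks that use each of their edges at least twice contribute.

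Suppose that such a walk visits $a$ rows and $b$ columns, and put $g=p+1-a-b\ge0$. Each column is visited at least twice, so $b\le p/2$. The edges that first lead to new vertices form a spanning tree. There are at most $g$ other edges. Each column has at least two neighbors, so at most $g$ columns are leaves of the tree.

The expectation of the walk is at most the product of the variances on the tree, in absolute value. Let $R'=(1+o(1))R$ be the largest row sum in the hypothesis. Sum over the labelings of one shape, starting from the leaves. A column with $c\ge1$ children contributes at most $R'm^{c-1}$ together with those children. A leaf column contributes at most $K\le CR'/m$. After division by $R'^{p/2}$, the shape contributes at most
$$m\,(m/\sqrt{R'})^{p-2b}(C/m)^g.\tag{A.1}$$

Mark a step $+$ if it reaches a new vertex, $-$ if it is the second use of a tree edge, and $0$ otherwise. There are $2g$ steps marked $0$.

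Call a tree edge *open* while it has been used exactly once. A $-$ step is determined unless it starts at a vertex with at least two open edges. To count these ambiguous steps, consider
$$\sum_x\big(\#\{\text{open edges at }x\}+\mathbf 1[x\text{ is the current vertex}]-2\big)_+.$$
This sum starts at zero and is unchanged by a $+$ step. A $0$ step raises it by at most one. A $-$ step never raises it, and an ambiguous one lowers it. So there are at most $2g$ ambiguous steps, and at most $(2p)^{4g}$ shapes have a given marking.

Group the steps into $p$ pairs, each going from a row to a row. The pair $(+,-)$ cannot occur, because $u_{i-1}\ne u_i$. If $t$ pairs are $(-,+)$, then $a-1-b\ge t-2g$, that is, $p-2b\ge t-g$. Put $\vartheta=\max\{m/\sqrt{R'},\,m^{-1/2}\}=o(1)$. Then (A.1) is at most $m\vartheta^t(C/\sqrt m)^g$.

Take $p=2\lceil\ln^2m\rceil$ and $\vartheta'=(C(2p)^4/\sqrt m)^{1/2}=o(1)$. Summing over the markings gives
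$$\mathbf E\|W^\circ\|^p\le(R'/R)^{p/2}\,m\,(2+\vartheta+5\vartheta')^p=(2+o(1))^p.\tag{A.2}$$

### A.2. Fixed powers

Now fix $p$. A contributing walk between distinct rows uses some edge at least three times. Hence $a+b\le p$, and still $b\le p/2$. The off-diagonal entries of $\mathbf E(W^\circ)^p$ are therefore $O(m^{-2})$.

For a diagonal entry, use (A.1) without its first factor. Only shapes with $g=0$ and $b=p/2$ survive. These are the plane trees with $p/2$ edges, with every edge subdivided by a column. Each contributes $1+o(1)$, by the hypothesis on the row sums. Their number is the Catalan number $\int x^pd\mu_0$, and there are none for odd $p$. Thus
$$\Big\|\mathbf E(W^\circ)^p-\Big(\int x^pd\mu_0\Big)I\Big\|=o(1).\tag{A.3}$$

### A.3. Concentration

For a unit vector $x$, the quantity $|Z^Tx|^2$ is a sum of $K$ independent, uniformly subexponential variables. Bernstein's inequality and a net give $\|W\|\le C_0$ with probability $1-e^{-m}$.

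Consider $F=\sup_x(x^TWx+l(x))$, where $x$ ranges over a subset of the unit ball and $l$ is deterministic and bounded. For large $m$,
$$(\sqrt RF+2K)^{1/2}=\sup_x\big(|Z^Tx|^2+c_x\big)^{1/2}$$
with deterministic $c_x\ge0$. This is a convex 1-Lipschitz function of $Z$. By Talagrand (1996), such a function of independent variables in $[-1,1]$ deviates from its median by $s$ or more with probability at most $4e^{-s^2/16}$. Take $s$ to be a small multiple of $\delta\sqrt m$. If the median of $F$ is bounded, it follows that $F$ is within $\delta$ of it with probability $1-e^{-\Omega(m)}$.

First apply this to $\lambda_{\max}(W)$, whose median is at most $2+o(1)$ by (A.2). This proves the first assertion.

Next fix $z\ge C_0+1$ and a unit vector $u$, and take $l(x)=2\langle x,u\rangle-z|x|^2$ on the unit ball. Then $F=u^T(z-W)^{-1}u$ whenever $\|W\|\le C_0$. Expand the resolvent in a power series, on the event that $\|W^\circ\|\le5/2$ and $\|W-W^\circ\|=o(1)$. By (A.2) and (A.3), the expectation of $F$ on this event tends to $\int(z-x)^{-1}d\mu_0(x)$. By concentration the median has the same limit, uniformly in $u$.

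A union bound over a $1/4$-net of the unit sphere of $L$, of size $e^{o(m)}$, proves the second assertion for $f(x)=1/(z-x)$. These functions span a dense subspace of $C[-C_0,C_0]$, which completes the proof. □
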